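# First-order bias of local linear and kernel estimates of the conditional hazard function for infinite-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional local linear estimate of the conditional hazard is expected to combine a bias of order $h^2$ with the variance order of the kernel estimate. We study whether this is possible when the covariate takes values in a separable Hilbert space, with no Gaussian or independence assumption. We prove three results at almost every curve $x$. First, if the small ball probability satisfies $\log(1/\phi_x(h))\sim c(x)h^{-\gamma}$, then all weights supported in the ball and having the usual variance order have a worst-case bias of order $h$, at every small bandwidth. Second, for an arbitrary covariate law, such weights can have bias $o(h)$ only if $\log(1/\phi_x(h))$ grows more slowly than every power of $1/h$. Third, for a Lipschitz nonincreasing kernel with $K(1)>0$, the kernel weights can have bias $O(h^{1+\delta})$, $\delta>0$, only on the part of the law that has a density on countably many finite-dimensional manifolds. In the first case we deduce that the usual undersmoothed confidence intervals can have coverage tending to zero.

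*AMS Subject Classification:* 62G05, 62G20, 62R10, 28A75.

*Key words and phrases:* Functional data, Local linear estimation, Conditional hazard function, Small ball probability, Rectifiability.

## 1. INTRODUCTION

For a scalar covariate, the kernel method has a bias of order $h^2$ in the interior of a smooth design and of order $h$ at its boundary. A local linear fit restores the order $h^2$ at the boundary and changes the variance only by a constant factor (Fan and Gijbels [8]). For a functional covariate, Ferraty et al. [10] obtained a kernel bias of order $h$ and a variance of order $1/(n\phi_x(h))$, where $\phi_x(h)$ is the probability of the ball of radius $h$ around $x$. Functional local linear estimates were then proposed by Baíllo and Grané [1], Barrientos-Marin et al. [2] and Berlinet et al. [3].

For the conditional hazard, the kernel estimate is due to Ferraty et al. [12] and the local linear estimate to Massim and Mechab [15]. Our starting point is the paper of Bouanani, Guendouzi and Chemikh [5]. They state a limit law for the local linear estimate with normalization $\sqrt{nh_T\phi_x(h)}$ and a bias of order $h^2+h_T^2$, and they derive confidence intervals from it. Their regularity hypothesis concerns conditional expectations given the locating function, so it involves the model and the covariate law together. It does not tell us for which covariates smoothness of the hazard is enough to give such a limit law.

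We answer this question negatively for all covariates whose small ball probabilities are of exponential type. For these laws, at almost every curve, no choice of kernel, locating functions or polynomial degree removes the first-order bias while keeping the variance order (Theorem 1). Theorem 2 gives a version along a sequence of bandwidths that needs no regularity of $\phi_x$. For the kernel weights we go further: any bias exponent larger than one forces the data to be finite-dimensional (Theorem 3).

These results are compatible with the known upper bounds. For a Gaussian covariate, the second-order bound of [3] is established at curves much smoother than the data, and these form a null set. The procedures of Ferraty and Nagy [11] and Jirak et al. [13] fit a growing number of directions and are not required to keep the variance order.

The first-order bias of the kernel method is the displacement of a local centre of mass. In $\mathbb R^d$ this quantity is known to govern rectifiability, under assumptions on the densities of the measure in a prescribed dimension. See Mattila and Preiss [16], Mayboroda and Volberg [17] and Villa [20]. These are the closest antecedents of Theorem 3. In our setting the finiteness of the dimension is the main thing to prove. Balls are not compact, no doubling property is available, and the Lebesgue density theorem can fail (Preiss [18]). Our main tool is a packing bound, free of the ambient dimension, for the set of curves at which the bias can be made small (Lemma 2).

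Sections 2 and 3 give the estimator and the notation, and Section 4 the main results. Section 5 treats confidence intervals and Section 6 gives examples. The lemmas are proved in Section 7.

## 2. MODEL AND ESTIMATOR

Let $(X_j,Y_j)$, $1\le j\le n$, be independent copies of $(X,Y)\in\mathfrak F\times\mathbb R$, where $\mathfrak F$ is a real separable Hilbert space. The semi-metrics based on derivatives or principal components in [5] fit this setting after passing to a quotient. Let $g^x$ and $L^x$ be the conditional density and distribution function of $Y$ given $X=x$. The conditional hazard is $\lambda^x(y)=g^x(y)/(1-L^x(y))$.

Given a distribution function $T$, bandwidths $h,h_T$, and weights $\omega_j$ depending on $X_1,\dots,X_n$ and summing to one, put

$$
\widehat\lambda^x(y)=\frac{h_T^{-1}\sum_j\omega_jT'\big((y-Y_j)/h_T\big)}{1-\sum_j\omega_jT\big((y-Y_j)/h_T\big)}. \tag{1}
$$

Write $K_j=K(\|X_j-x\|/h)$. The kernel estimate has $\omega_j\propto K_j$. The local linear estimate of [5], with locating function $\beta_j=\beta(X_j,x)$, has

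$$
\omega_j\propto K_j\Big(\sum_i\beta_i^2K_i-\beta_j\sum_i\beta_iK_i\Big). \tag{2}
$$

The first-order bias of (1) is the inner product of the gradient of the hazard at $x$ with $\widehat b=\sum_j\omega_j(X_j-x)$; see (10) below. We therefore ask how small this vector can be.

## 3. HYPOTHESES AND NOTATIONS

Let $\mu$ be the law of $X$. "Almost every" refers to $\mu$, and $x$ always belongs to its support. We write $B(x,h)$ for the closed ball, $\phi_x(h)=\mu(B(x,h))$, and $\nu_{x,h}=\mu(\,\cdot\mid B(x,h))$. A set is *$\rho$-separated* if its points are at mutual distances greater than $\rho$. Outer measure is denoted by $\mu^*$ and relative entropy by $\mathrm{KL}$.

For $W\ge1$ define

$$
\Delta_W(x,h)=\min\Big\{\Big\|\int(z-x)\,w(z)\,\nu_{x,h}(dz)\Big\|:\ \int w\,d\nu_{x,h}=1,\ \int w^2d\nu_{x,h}\le W^2\Big\}.
$$

This is the smallest worst-case first-order bias among all weights on the ball, of any sign, whose variance is at most $W^2$ times that of the plain average. The vectors inside the norm form a weakly compact convex set. Hence the minimum is attained, and the projection theorem gives

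$$
\Delta_W(x,h)=\max_{\|\theta\|\le1}\Big\{\mathbb E\langle\theta,Z-x\rangle-\sqrt{(W^2-1)\operatorname{Var}\langle\theta,Z\rangle}\Big\},\qquad Z\sim\nu_{x,h}. \tag{3}
$$

For the kernel weights the corresponding vector is

$$
b(x,h)=\frac{\mathbb E\big[(X-x)K(\|X-x\|/h)\big]}{\mathbb E\,K(\|X-x\|/h)}.
$$

Each hypothesis below is used only where it is named.

**(H1) On the small ball probability.** For a given $\gamma>0$, $\ \log(1/\phi_x(h))\sim c(x)h^{-\gamma}$ as $h\to0$, with $0<c(x)<\infty$.

**(H2) On the kernel $K$.** $K$ is Lipschitz and nonincreasing on $[0,1]$, vanishes on $(1,\infty)$, and satisfies $K(0)=1$, $K(1)>0$.

**(H3) On the weights.** For some constant $W\ge1$, with probability tending to one, $\omega_j=0$ whenever $X_j\notin B(x,h)$, and $n\phi_x(h)\sum_j\omega_j^2\le W^2$.

**(H4) On $T$ and the bandwidths.** $T'$ is a bounded symmetric density with compact support. With $s_n=(nh_T\phi_x(h))^{-1/2}$, we have $h\to0$ and $h_T^2+s_n=o(h)$.

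The conditional variance of the numerator of (1) is of order $h_T^{-1}\sum\omega_j^2$. So (H3) says that this variance has the usual order $s_n^2$.

Under (H2) and $n\phi_x(h)\to\infty$, the kernel weights satisfy (H3). So do the weights (2) when $|\beta(z,x)|\le C\|z-x\|$ and $S_0S_2-S_1^2\ge ch^2$, where $S_i=\int\beta^iK\,d\nu_{x,h}$. This is the nondegenerate situation considered in [5].

## 4. MAIN RESULTS

In the three theorems $\mu$ is an arbitrary Borel probability on $\mathfrak F$.

**Theorem 1.** *Let $\gamma>0$. At almost every $x$ satisfying (H1), the following hold.*

*(i) For every $W\ge1$,*

$$
\liminf_{h\to0}\frac{\Delta_W(x,h)}h\ge c(\gamma,W)>0,
$$

*where the constant depends only on $\gamma$ and $W$.*

*(ii) If $0<\kappa<\gamma^2/(\gamma+2)$ and $\delta>\kappa/\gamma$, then $\Delta_{h^{-\kappa}}(x,h)$ is not $O(h^{1+\delta})$. In particular it is not $O(h^2)$.*

**Theorem 2.** *For all $\gamma>0$ and $W\ge1$ there is $\varepsilon=\varepsilon(\gamma,W)>0$ such that, at almost every $x$,*

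$$
\limsup_{h\to0}\frac{\Delta_W(x,h)}h<\varepsilon\quad\Longrightarrow\quad\log\frac1{\phi_x(h)}=O(h^{-\gamma}).
$$

A *$k$-dimensional $C^{1,\alpha}$ graph* is the graph of a $C^{1,\alpha}$ map from a $k$-dimensional subspace of $\mathfrak F$ to its orthogonal complement. For $k=0$ it is a point.

**Theorem 3.** *Assume (H2). Let $\mathcal R$ be the set of $x$ such that $\|b(x,h)\|=O(h^{1+\delta})$ for some $\delta=\delta(x)>0$. Up to a null set, $\mathcal R$ is covered by countably many closed sets $F_i$ such that:*

- *$F_i$ lies in a $C^{1,\alpha_i}$ graph of finite dimension $k_i$, with $\alpha_i>0$;*
- *the restriction of $\mu$ to $F_i$ has a density with respect to the volume measure of that graph.*

*Moreover, at almost every $x\in\mathcal R$ there are an integer $k(x)\ge0$ and $f(x)\in(0,\infty)$ with*

$$
\phi_x(h)\sim f(x)\,h^{k(x)}.
$$

**Remark 1.** Theorem 1(i) shows that a bias $o(h)$ requires the variance to exceed its usual order by an unbounded factor. Part (ii) shows that a bias $O(h^2)$ requires a power of $1/h$, at least along a sequence of bandwidths. These are statements about a given window. They are not minimax lower bounds over all estimators.

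**Remark 2.** As in [5], the curve $x$ is fixed first. The gradient that realizes the bias may depend on $x$.

The proofs rest on six lemmas, which are proved in Section 7. For $r>0$ put

$$
G_x(r)=\int e^{-\|z-x\|^2/2r^2}\mu(dz),\qquad \pi_{x,r}(dz)=\frac{e^{-\|z-x\|^2/2r^2}}{G_x(r)}\,\mu(dz),
$$

$$
D_x(r)=r\,\partial_r\log G_x(r)=\int\frac{\|z-x\|^2}{r^2}\,d\pi_{x,r},\qquad e_x(h,r)=\log\frac{G_x(r)}{\phi_x(h)}+\frac{h^2}{2r^2}.
$$

The number $D_x(r)$ plays the role of a dimension at scale $r$. Also, $\log(d\nu_{x,h}/d\pi_{x,r})\le e_x(h,r)$.

**Lemma 1.** *Let $S\subset\mathfrak F$, and let $q(x,\cdot)\ge0$ be Borel for each $x\in S$. Suppose that $\sum_iq(x_i,z)\le M$ for every $z$ and every $\rho$-separated set $\{x_i\}\subset S$. Then, for $t>0$,*

$$
\mu^*\Big\{x\in S:\int q(x,z)\,\mu(dz)>t\,\phi_x(\rho)\Big\}\le M/t .
$$

Given $R>0$, $N\ge1$, $W\ge1$ and $0<\eta\le1/2$, call $x$ *balanced* if some $h\in(0,R]$ satisfies

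$$
\Delta_W(x,h)\le\eta R/4\qquad\text{and}\qquad e_x(h,R/\sqrt N)+\log4\le\eta^2N/W. \tag{4}
$$

**Lemma 2.** *There is an absolute constant $C_0$ such that*

$$
\mu^*\Big\{x\text{ balanced}:\ \log\frac{\phi_x(R)}{\phi_x(\eta R)}>C_0WN\log\frac W\eta\Big\}\le e^{-N}.
$$

**Lemma 3.** *(a) We have $r^2D_x(r)\to0$ as $r\to0$, and $D_x(r)\le\frac83\log\big(G_x(2r)/G_x(r)\big)$.*

*(b) Let $N\ge1$ be an integer with $D_x(r)\le N/2$, and let $R=r\sqrt N$. Then $G_x(r)\le2\phi_x(R)$, and $e_x(h,r)\le1+\log(2N)$ for some $h\in(0,R]$.*

**Proof of Theorem 1.** (i) By monotonicity in $W$, it suffices to treat a fixed integer $W$. Choose $\eta\le1/2$, and then $\tau\in(0,1/2)$, so small that

$$
\tfrac12\eta^{-\gamma}-1>C_0\gamma W\log\frac W\eta,\qquad \tau\Big(\frac1\gamma+\frac12\Big)+\frac{(1-\tau)^{-\gamma}-1}\gamma\le\frac{\eta^2}{2W}.
$$

The points satisfying (H1) are covered by countably many sets $E$ on which, for fixed $c$ and $h_0$,

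$$
(1-\tau)ch^{-\gamma}\le\log(1/\phi_x(h))\le ch^{-\gamma}\qquad(h\le h_0).
$$

Fix such a set. Take $R=(1-\tau)^j$ with $j$ large, $N=\gamma cR^{-\gamma}$ and $r=R/\sqrt N$. By convexity, $v^{-\gamma/2}\ge1+\gamma(1-v)/2$. Hence, for $x\in E$,

$$
\phi_x(R\sqrt v)\le\exp\Big\{-(1-\tau)N\Big(\frac1\gamma+\frac12-\frac v2\Big)\Big\}.
$$

This holds for all $v>0$, because the right side is at least one when $v\ge1+2/\gamma$. It follows that

$$
G_x(r)=\int_0^\infty\phi_x(R\sqrt v)\,\frac N2e^{-Nv/2}dv\le\frac1\tau\exp\Big\{-(1-\tau)N\Big(\frac1\gamma+\frac12\Big)\Big\}.
$$

For $h\in[(1-\tau)R,R]$, the choice of $\tau$ now gives $e_x(h,r)\le\log(1/\tau)+\eta^2N/(2W)$. So the second condition in (4) holds for large $j$. Consequently $x$ is balanced as soon as $\Delta_W(x,h)\le\eta h/4$ for one such $h$.

On the other hand, every $x\in E$ satisfies

$$
\log\frac{\phi_x(R)}{\phi_x(\eta R)}\ge\frac N\gamma\Big(\frac{\eta^{-\gamma}}2-1\Big)>C_0WN\log\frac W\eta .
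$$

By Lemma 2, the balanced points of $E$ have outer measure at most $e^{-N}$, which is summable in $j$. The Borel–Cantelli lemma gives (i) with $c(\gamma,W)=\eta/4$.

(ii) By monotonicity we may assume that $\kappa$ and $\delta$ are rational, with $\kappa<\gamma\delta$ and $\kappa+2\delta<\gamma$. It suffices to show that $E$ is null when, for all $x\in E$ and $h\le h_0$,

$$
c^{-1}h^{-\gamma}\le\log(1/\phi_x(h))\le ch^{-\gamma},\qquad\Delta_{h^{-\kappa}}(x,h)\le ch^{1+\delta}.
$$

For small $R$ take $N=\lceil16c\,2^\gamma R^{-\gamma}\rceil$ and $r=R/\sqrt N$. Since $G_x(r)\ge e^{-N/8}\phi_x(R/2)$, we have $\log(1/G_x(r))\le3N/16$. Lemma 3(a) gives $D_x(r)\le N/2$.

Let $h$ be given by Lemma 3(b). Then $\log(1/\phi_x(h))\le CN$, so $h\ge R/C'$. Take $W=(R/C')^{-\kappa}$ and $\eta=4cR^\delta$. Since $\eta^2N/W\asymp R^{2\delta+\kappa-\gamma}\gg\log N$, every point of $E$ is balanced. Moreover,

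$$
\log\frac{\phi_x(R)}{\phi_x(\eta R)}\asymp NR^{-\gamma\delta}\gg NR^{-\kappa}\log(1/R)\asymp WN\log\frac W\eta .
$$

Lemma 2 yields $\mu^*(E)\le e^{-N}$. Let $R\to0$. ∎

**Proof of Theorem 2.** Let $\eta=4^{-m}$ and $\varepsilon=\eta/4$, where the integer $m\ge1$ satisfies $4^m\ge W$ and will be fixed below. Apply Lemma 2 with $R=2^{-j}\sqrt N$ for all integers $N\ge j\ge1$. Since $\sum_j\sum_{N\ge j}e^{-N}<\infty$, almost every $x$ belongs to only finitely many of the exceptional sets. Fix such an $x$, with $\Delta_W(x,h)\le\varepsilon h$ for $h\le h_0$.

Call $(j,N)$ *admissible* if

$$
N\ge j\ge J,\qquad D_x(2^{-j})\le N/2,\qquad 2^{-j}\sqrt N\le h_0,
$$

where $J\ge2m$ is large and depends on $x$. Admissible pairs exist by Lemma 3(a).

For an admissible pair, Lemma 3(b) shows that $x$ is balanced. With $r=2^{-j}$ we have $G_x(r)\le2\phi_x(R)$ and $G_x(\eta r)\ge e^{-N/2}\phi_x(\eta R)$. Therefore

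$$
\log\frac{G_x(r)}{G_x(\eta r)}\le CWNm, \tag{5}
$$

with $C$ absolute. The interval $[\eta r,2^{-m}r]$ consists of $m$ dyadic steps. On one of them, $\log G_x$ increases by at most $CWN$. By Lemma 3(a) there is $j'\in(j+m,j+2m]$ with

$$
D_x(2^{-j'})\le C_1N/2,
$$

where the integer $C_1\ge2$ depends on $W$ but not on $m$.

Fix $m$ so that $\gamma'=m^{-1}\log_2C_1$ satisfies $\gamma'\le\gamma/(1+\gamma)$. Then $(j',C_1N)$ is again admissible. Iterating gives admissible pairs $(j_l,C_1^lN)$ with $j_l\ge ml$. Summing (5), we find for $2^{-j_{l+1}}\le r\le2^{-j_l}$ that

$$
\log(1/G_x(r))=O(C_1^l)=O(r^{-\gamma'}).
$$

Finally, $G_x(r)\le\phi_x(h)+e^{-h^2/2r^2}$. With $h=r^{1-\gamma'}$ and $r$ small, the last term is at most $G_x(r)/2$. Hence $\log(1/\phi_x(h))=O(h^{-\gamma'/(1-\gamma')})=O(h^{-\gamma})$. ∎

**Proof of Theorem 3.** By (H2), $K(u)=\mathbb P(U\ge u)$ for a random variable $U\in(0,1]$ that has an atom at $1$ and a bounded density on $(0,1)$. For $\zeta\in\mathfrak F$ put

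$$
\psi(\zeta)=\int_0^\infty K\Big(\frac{\|\zeta\|}{\sqrt{2t}}\Big)e^{-t}dt=\mathbb E\,e^{-\|\zeta\|^2/2U^2},\qquad \psi_i(\zeta)=\mathbb E\big[U^{-2i}e^{-\|\zeta\|^2/2U^2}\big].
$$

Then $K(1)e^{-\|\zeta\|^2/2}\le\psi(\zeta)\le e^{-\|\zeta\|^2/2}$. With $\zeta=(z-x)/r$, define

$$
P(x,r)=\int\psi(\zeta)\,\mu(dz),\qquad A(x,r)=\frac1{P(x,r)}\int_{z\ne x}\psi_1(\zeta)\,\zeta\otimes\zeta\,\mu(dz).
$$

The operator $A$ is nonnegative and norm-continuous in $(x,r)$, and $\operatorname{tr}A=r\,\partial_r\log P$.

For $\delta\in(0,1]$ put $a=\delta/10$ and $\sigma=a/10$. For $h_0\in(0,1)$, let $E$ be the Borel set of $x$ such that

$$
\|b(x,h)\|\le h^{1+\delta}\quad\text{and}\quad P(x,h)\ge\exp(-h^{-\sigma})\qquad\text{for all }h<h_0 .
$$

We have $\Delta_{1/K(1)}(x,h)\le\|b(x,h)\|$ and $P(x,h)\ge K(1)e^{-1/2}\phi_x(h)$. By Theorem 2, countably many sets $E$ therefore cover almost all of $\mathcal R$. Fix one of them.

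Let $\mathcal L(x,r)$ be the span of the eigenvectors of $A(x,r)$ with eigenvalue greater than $1-r^\sigma$. Its dimension $k(x,r)$ is a Borel function, and

$$
(1-r^\sigma)\,k(x,r)\le\operatorname{tr}A(x,r). \tag{6}
$$

**Lemma 4.** *For all small $r$, and all $x,x'\in E$ with $\|x'-x\|\le r^{1+\sigma}$,*

$$
\operatorname{dist}\big(x'-x,\mathcal L(x,r)\big)\le r^{-a/2}\big(\|x'-x\|^2/r+r^{1+\delta}\big).
$$

**Lemma 5.** *For all small $r=e^{-u}$, and all $x\in E$ outside a set of measure at most $u^{-2}$,*

$$
\log\frac{P(x,r^{1+2a})}{P(x,r^{1+3a})}\le a\,u\,k(x,r)+C\big(k(x,r)+1\big)+2\log u. \tag{7}
$$

**Lemma 6.** *Let $F$ be closed, $k\ge0$ an integer and $\alpha>0$. Suppose that for all $x\in F$ and $\rho\le\rho_0$:*

- *$\phi_x(\rho)\le C\rho^k$;*
- *$F\cap B(x,\rho)$ lies within distance $C\rho^{1+\alpha}$ of a $k$-dimensional affine plane through $x$.*

*Then the conclusions of Theorem 3 hold for $F$ in place of $\mathcal R$, with dimension $k$.*

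Call $u$ *good* for $x$ if (7) holds. By Fubini's theorem, for almost every $x\in E$ the large values of $u$ that are not good form a set of finite Lebesgue measure. Fix such an $x$, and write $k(u)=k(x,e^{-u})$.

The left side of (7) is the integral of $\operatorname{tr}A(x,e^{-s})$ over $s\in[(1+2a)u,(1+3a)u]$. For large good $u$, the good points of this interval have measure at least $au-1$. Let $u'$ be one of them at which $k$ is smallest. By (6) and (7),

$$
(au-1)(1-e^{-\sigma u})\,k(u')\le auk(u)+C(k(u)+1)+2\log u .
$$

So $k(u')\le(1+C_2/u)k(u)+\frac12$ for all large good $u$. Since $k$ takes integer values,

$$
k(u')\le k(u)\ \text{ if }C_2k(u)<u/2,\qquad\text{and}\qquad k(u')\le(1+2C_2/u)\,k(u)\ \text{ in all cases.} \tag{8}
$$

The iterates of $u\mapsto u'$ grow geometrically, so $k$ stays bounded along them by the second inequality. Hence the lower limit $k_*$ of $k(u)$, as $u\to\infty$ through good values, is finite.

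Restart the iteration at a good $u_0$ with $k(u_0)=k_*$. Take $u_0$ so large that $C_2k_*<u_0/2$ and that $k\ge k_*$ at all later good points. By the first inequality in (8), all the iterates $u_j$ satisfy $k(u_j)=k_*$.

We now check the two hypotheses of Lemma 6. Integrating (6) over the good values gives $-\log P(x,e^{-u})\ge k_*u-O(1)$. Thus $\phi_x(\rho)=O(\rho^{k_*})$.

Next, put $r_j=e^{-u_j}$. For small $\rho$ choose $j$ with $r_{j+1}^{1+a}<\rho\le r_j^{1+a}$. Then $\rho\ge r_j^{1+5a}\ge r_j^{3/2}$. By Lemma 4, $E\cap B(x,\rho)$ lies within distance $2\rho\,r_j^{a/2}\le2\rho^{1+a/3}$ of $x+\mathcal L(x,r_j)$.

Thus almost all of $E$ is a countable union of sets on which both hypotheses hold with uniform constants. The hypotheses pass to the closures of these sets after a change of constants. Lemma 6 completes the proof. ∎

## 5. CONFIDENCE BANDS

The pointwise intervals of [5] are centred at $\widehat\lambda^x(y)$ and have length $O_P(s_n)$. If the bias were $O(h^2+h_T^2)$, it would be negligible under the undersmoothing condition $h^2+h_T^2=o(s_n)$. This condition is compatible with (H4): take, for instance, $s_n=h^{3/2}$ and $h_T\le h$.

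Fix $y>0$. For $\|\theta\|\le1$, let $\mathbb P_\theta$ be the model in which $X\sim\mu$ and, given $X=z$, $Y$ is exponential with rate

$$
\lambda^z=2+\sin\langle\theta,z-x\rangle. \tag{9}
$$

These hazards have uniformly bounded derivatives of every order.

**Corollary 1.** *At almost every $x$ satisfying (H1), the following hold for all weights and bandwidths satisfying (H3) and (H4).*

*(i) There are $\theta_n$, $\|\theta_n\|\le1$, such that*

$$
\mathbb P_{\theta_n}\Big(\widehat\lambda^x(y)-\lambda^x(y)\ge\tfrac12c(\gamma,2W)\,h\Big)\to1 .
$$

*(ii) There is a fixed $\theta$ such that, along a subsequence,*

$$
\frac{|\widehat\lambda^x(y)-\lambda^x(y)|}{h^2+h_T^2+s_n}\to\infty\quad\text{in }\mathbb P_\theta\text{-probability}.
$$

*In this model no limit law with scale $s_n$ and bias $O(h^2+h_T^2)$ holds. Every interval centred at $\widehat\lambda^x(y)$ with length $O_P(s_n)$ has coverage tending to zero along the subsequence.*

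**Proof.** Let $m$ be the number of $X_j$ in $B(x,h)$. Then $m/(n\phi_x(h))\to1$ in probability. So, with probability tending to one, $m\sum\omega_j^2\le4W^2$ and $\sum|\omega_j|\le2W$.

Write $T_j$ and $T_j'$ for the terms in (1), and put $\xi_j=h_T^{-1}T_j'-2(1-T_j)$. Then

$$
\widehat\lambda^x(y)-2=\frac{\sum\omega_j\xi_j}{\sum\omega_j(1-T_j)}.
$$

Uniformly in $\theta$ and $X_j\in B(x,h)$,

$$
\mathbb E[\xi_j\mid X_j]=e^{-2y}\langle\theta,X_j-x\rangle+O(h^2+h_T^2),\qquad\mathbb E[1-T_j\mid X_j]=e^{-2y}+o(1).
$$

Both conditional variances are $O(1/h_T)$. Hence, uniformly in $\theta$,

$$
\widehat\lambda^x(y)-\lambda^x(y)=(1+o_P(1))\langle\theta,\widehat b\rangle+O_P(h^2+h_T^2+s_n). \tag{10}
$$

Let $\theta_n$ attain the maximum in (3) for $\Delta_{2W}(x,h)$. Consider the $m$ values $\langle\theta_n,X_j-x\rangle$ with $X_j$ in the ball. By the Cauchy–Schwarz inequality, $\langle\theta_n,\widehat b\rangle$ is at least their empirical mean minus $\sqrt{4W^2-1}$ times their empirical standard deviation. These values are bounded by $h$, and $m\to\infty$. Therefore

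$$
\langle\theta_n,\widehat b\rangle\ge\Delta_{2W}(x,h)-o_P(h).
$$

Theorem 1(i) and (10) give (i).

For (ii), choose $n_i$ such that $h^2+h_T^2+s_n\le8^{-i}h$ at $n=n_i$. Let $\theta=\sum_{i\ge1}2^{-i}U_i\theta_{n_i}$, where the $U_i$ are uniform on $[-1,1]$ and independent of each other and of the covariates. Integrating over $U_i$ first, we get at $n=n_i$

$$
\mathbb P\big(|\langle\theta,\widehat b\rangle|\le4^{-i}h\big)\le C2^{-i}+o(1).
$$

The law of $\widehat b$ does not depend on $\theta$. By Fatou's lemma, there is a fixed $\theta$ for which this probability tends to zero along a further subsequence. Now apply (10). ∎

## 6. EXAMPLES

**6.1. Laws satisfying (H1).** Let $\mu$ be centred Gaussian, with covariance eigenvalues $\ell_j\sim cj^{-p}$, $p>1$, in decreasing order. In the eigenbasis,

$$
-2\log G_x(r)=\sum_j\log\Big(1+\frac{\ell_j}{r^2}\Big)+\sum_j\frac{\ell_j}{\ell_j+r^2}\cdot\frac{x_j^2}{\ell_j}.
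$$

By the strong law of large numbers and summation by parts, this is equivalent to a constant times $r^{-2/p}$ for almost every $x$. De Bruijn's Tauberian theorem [4, Theorem 4.12.9] gives (H1) with $\gamma=2/(p-1)$.

This covers Brownian motion in $L^2[0,1]$, with $\gamma=2$, and its iterated integrals. It also covers every law whose density with respect to one of these is bounded above and away from zero.

**6.2. A bias $o(h)$ does not force finite dimension.** Let $X=(2^{-j}e^{i\Theta_j})_{j\ge1}\in\ell^2(\mathbb C)$, with independent uniform angles. By symmetry take $x=(2^{-j})_{j\ge1}$. Let $d_j$ be the squared modulus of the $j$th coordinate of $X-x$. For each $m$,

$$
Q_m(s):=\mathbb P(d_1+\dots+d_m\le s)\sim c_ms^{m/2}\qquad(s\to0).
$$

So $\phi_x(h)=O(h^m)$ for every $m$.

Under $\nu_{x,h}$, the $j$th coordinate of the mean of $X-x$ has modulus $2^{j-1}\int d_j\,d\nu_{x,h}$. Fix $M>1$. The coordinates with $2^{-j}\ge Mh$ contribute at most $h/(2M)$ to the norm, and those with $2^{-j}\le h/M$ at most $4h/M$.

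A bounded number of indices remain. For each of them $\mathbb P(d_j\le\epsilon h^2/2)\ge c(\epsilon,M)>0$, and $j>m$ once $h$ is small. For $s\le h^2$ and small $h$,

$$
Q_m(s-\epsilon h^2)\le2(1-\epsilon/2)^{m/2}Q_m(s-\epsilon h^2/2).
$$

Conditioning on all coordinates other than $1,\dots,m,j$ therefore gives

$$
\nu_{x,h}(d_j>\epsilon h^2)\le2(1-\epsilon/2)^{m/2}/c(\epsilon,M).
$$

Since $m$ and $\epsilon$ are arbitrary, these coordinates contribute $o(h)$. Letting $M\to\infty$, the mean of $X-x$ under $\nu_{x,h}$ is $o(h)$. Under (H2), $b(x,h)$ is an average of such means over radii at most $h$, so $\|b(x,h)\|=o(h)$.

Thus $O(h^{1+\delta})$ cannot be replaced by $o(h)$ in Theorem 3.

**6.3. Finite-dimensional curves.** Suppose that near $x$ the law $\mu$ has a positive Lipschitz density on a finite-dimensional $C^2$ manifold without boundary. The classical symmetry argument in the tangent plane gives $\|b(x,h)\|=O(h^2)$, so the situation of Theorem 3 does occur. The curves simulated in [5] depend on two scalar parameters. That experiment therefore does not test the infinite-dimensional case.

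## Conclusion

Under (H1), at almost every curve, no estimate of the form (1) supported in the ball has both the usual variance order and a second-order bias for all smooth hazards. For the kernel weights and an arbitrary covariate law, a second-order bias occurs, up to a null set, only on finite-dimensional manifolds. We have not determined the best constant $c(\gamma,W)$, nor the weakest decay of $\|b(x,h)\|/h$ that forces finite dimension.

## 7. APPENDIX

**Proof of Lemma 1.** Take a maximal $\rho$-separated subset $\{x_i\}$ of the set in question. It is countable, and the balls $B(x_i,\rho)$ cover that set. Moreover,

$$
\sum_i\phi_{x_i}(\rho)\le t^{-1}\int\sum_iq(x_i,z)\,\mu(dz)\le M/t.\qquad∎
$$

**Proof of Lemma 2.** We use two classical inequalities [6, Chapters 4 and 13].

- *Entropy duality:* $\int f\,d\nu\le\mathrm{KL}(\nu|\pi)+\log\int e^fd\pi$.
- *Sudakov's inequality:* if $\Gamma$ is a standard Gaussian vector and $v_1,\dots,v_M$ are $\rho$-separated, then $\mathbb E\max_i\langle\Gamma,v_i\rangle\ge c\rho\sqrt{\log M}$.

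Related combinations of information bounds and minoration appear in information theory; see Liu [14].

Let $S$ be the set of balanced points. Put $r=R/\sqrt N$ and $\pi_x=\pi_{x,r}$.

*Step 1: two probability measures for each point.* For $x\in S$, take $h$ as in (4) and a minimizer $w=w_+-w_-$ for $\Delta_W(x,h)$. Put $c_x=W-\int w_-\,d\nu_{x,h}\in[0,W]$ and

$$
\nu_x^+=\frac{w_++c_x}{W+1}\,\nu_{x,h},\qquad\nu_x^-=\frac{w_-+c_x}W\,\nu_{x,h}.
$$

These are probability measures on $B(x,R)$. Their densities have $L^2(\nu_{x,h})$ norm at most $2$. By Jensen's inequality and (4),

$$
\mathrm{KL}(\nu_x^\pm|\pi_x)\le\log4+e_x(h,r)\le\eta^2N/W. \tag{11}
$$

Their means $m^\pm(x)$ satisfy $\|(W+1)m^+(x)-Wm^-(x)-x\|\le\eta R/4$.

Define the pseudometric $d(x,x')=\max_\pm\|m^\pm(x)-m^\pm(x')\|$ on $S$, and put $\rho_0=\eta R/(6W)$. Then

$$
\|x-x'\|\le3W\big(d(x,x')+\rho_0\big). \tag{12}
$$

*Step 2: a quadratic bound on relative entropy.* Let $S'\subset S$ have $d$-diameter at most $\rho$, where $\rho_0\le\rho\le4R$. Fix $x_0\in S'$ and one of the two signs, which we drop from the notation.

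The function $\log(d\pi_x/d\pi_{x_0})(z)$ equals $\langle z,x-x_0\rangle/r^2$ plus a constant. Hence

$$
\mathrm{KL}(\nu_x|\pi_{x_0})+\mathrm{KL}(\nu_{x_0}|\pi_x)=\mathrm{KL}(\nu_x|\pi_x)+\mathrm{KL}(\nu_{x_0}|\pi_{x_0})+\frac{\langle m(x)-m(x_0),x-x_0\rangle}{r^2}.
$$

Both terms on the left are nonnegative. By (11) and (12), for $x\in S'$,

$$
\mathrm{KL}(\nu_x|\pi_{x_0})\le\frac{2\eta^2N}W+\frac{6WN\rho^2}{R^2}\le\frac{78\,WN\rho^2}{R^2}=:\mathcal K .
$$

*Step 3: packing the means.* Let $x_1,\dots,x_M\in S'$ have $\rho/4$-separated means $m_1,\dots,m_M$, and put $m_0=m(x_0)$. Note that

$$
\int\|z-m_0\|^2d\nu_{x_i}\le R^2+\rho^2\le17R^2.
$$

Let $\Gamma$ be standard Gaussian in the span of the vectors $m_i-m_0$. For $t>0$, apply entropy duality to $f(z)=t\langle\Gamma,z-m_0\rangle-t^2\|z-m_0\|^2/2$. This gives

$$
t\max_i\langle\Gamma,m_i-m_0\rangle\le\mathcal K+\tfrac{17}2t^2R^2+\log\int e^fd\pi_{x_0}.
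$$

Since $\mathbb Ee^{f(z)}\le1$ for every $z$, the last term has nonpositive expectation. Taking expectations and optimizing in $t$,

$$
\mathbb E\max_i\langle\Gamma,m_i-m_0\rangle\le R\sqrt{34\mathcal K}\le C\rho\sqrt{WN}.
$$

Sudakov's inequality gives $\log M\le CWN$. So each of $m^+(S')$ and $m^-(S')$ is covered by $e^{CWN}$ balls of radius $\rho/4$. Hence $S'$ splits into at most $e^{2CWN}$ sets of $d$-diameter at most $\rho/2$.

*Step 4: iteration.* For any $z$, the set $S\cap B(z,R)$ has $d$-diameter at most $4R$. After at most $1+\log_2(24W/\eta)$ halvings, all pieces have $d$-diameter at most $\rho_0$. By (12), their diameter in norm is then at most $\eta R$.

So an $\eta R$-separated subset of $S$ has at most $\exp\{C'WN\log(W/\eta)\}$ points in $B(z,R)$. Apply Lemma 1 with $q(x,z)=\mathbf 1\{\|z-x\|\le R\}$ and with $t$ equal to $e^N$ times this number. ∎

**Proof of Lemma 3.** (a) For $\epsilon>0$, the contribution of $\{\|z-x\|>\epsilon\}$ to $r^2D_x(r)$ is at most

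$$
\frac{\sup_{s>\epsilon}s^2e^{-s^2/2r^2}}{\phi_x(\epsilon/2)\,e^{-\epsilon^2/8r^2}},
$$

which tends to zero. This proves the first claim.

The derivative of $r^2D_x(r)$ with respect to $1/(2r^2)$ is minus a variance. So $r^2D_x(r)$ is nondecreasing in $r$, and

$$
\log\frac{G_x(2r)}{G_x(r)}=\int_r^{2r}D_x(s)\frac{ds}s\ge r^2D_x(r)\int_r^{2r}\frac{ds}{s^3}=\frac38D_x(r).
$$

(b) Markov's inequality gives $\pi_{x,r}(B(x,R))\ge1/2$, hence $G_x(r)\le2\phi_x(R)$. One of the $N$ shells $\{(i-1)r^2\le\|z-x\|^2\le ir^2\}$, $1\le i\le N$, has $\pi_{x,r}$-measure at least $1/(2N)$. With $h=r\sqrt i$, this gives $\phi_x(h)e^{-(i-1)/2}\ge G_x(r)/(2N)$. The bound on $e_x(h,r)$ follows. ∎

**Proof of Lemma 4.** We linearize the centre of mass equation, as in a Lyapunov–Schmidt reduction. Let $\Lambda=r^{-\sigma}$, so that $e^{-\Lambda^2/4}\le P(x,r)$ on $E$ for small $r$. Put

$$
v(\zeta)=\zeta\psi(\zeta),\qquad V(x)=\int v\big((z-x)/r\big)\,\mu(dz).
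$$

With $h_t=r\sqrt{2t}$ and $p(h)=\mathbb EK(\|X-x\|/h)$,

$$
rV(x)=\int_0^\infty b(x,h_t)\,p(h_t)\,e^{-t}dt,\qquad P(x,r)=\int_0^\infty p(h_t)\,e^{-t}dt .
$$

Since $\|b(x,h)\|\le h$ always, we have $\|b(x,h)\|\le Ch^{1+\delta}$ on $E$ for all $h>0$. Splitting the first integral at $t=\Lambda^2/2$ gives

$$
\|V(x)\|\le Cr^\delta\Lambda^2P(x,r),\qquad x\in E. \tag{13}
$$

The map $v$ is $C^1$, with derivative $\psi I-\psi_1\,\zeta\otimes\zeta$. For $\zeta\neq0$, its second derivative has norm at most

$$
3\|\zeta\|\psi_1+\|\zeta\|^3\psi_2\le C(1+\|\zeta\|)^3e^{-\|\zeta\|^2/2}.
$$

For $\|\zeta\|\le2$, this follows from the bounded density of $U$ on $(0,1)$ and the substitution $s=\|\zeta\|/U$. For $\|\zeta\|\ge2$, the integrands defining $\psi_1$ and $\psi_2$ are largest at $U=1$.

Let $\xi=(x'-x)/r$, so that $\|\xi\|\le1/\Lambda$. Treating $\|\zeta\|\le\Lambda$ and $\|\zeta\|>\Lambda$ separately, we get for $0\le t\le1$

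$$
(1+\|\zeta-t\xi\|)^3e^{-\|\zeta-t\xi\|^2/2}\le C\Lambda^3\psi(\zeta)+e^{-\Lambda^2/4}.
$$

The same splitting gives $P(x',r)\le CP(x,r)$. Taylor's formula now yields

$$
V(x')=V(x)-P(x,r)\big(I-A(x,r)\big)\xi+O\big(\Lambda^3\|\xi\|^2P(x,r)\big).
$$

Using (13) at both $x$ and $x'$, we obtain

$$
\|(I-A(x,r))\xi\|\le C\Lambda^3(\|\xi\|^2+r^\delta).
$$

On the invariant subspace $\mathcal L(x,r)^\perp$ we have $I-A\ge r^\sigma I$. Hence

$$
\operatorname{dist}(\xi,\mathcal L(x,r))\le Cr^{-4\sigma}(\|\xi\|^2+r^\delta).
$$

Since $4\sigma<a/2$, the lemma follows. ∎

**Proof of Lemma 5.** Put $r_1=r^{1+2a}$, $r_2=r^{1+3a}$ and $\Lambda=r^{-\sigma}$. For each $k\ge0$, we apply Lemma 1 to $S=\{x\in E:k(x,r)=k\}$, with

$$
\rho=r_2\sqrt{k+1},\qquad q(x,z)=e^{-\|z-x\|^2/2r_1^2}\,\mathbf 1\{\|z-x\|\le\Lambda r_1\}.
$$

Let $x_1,x_2,\dots$ be $\rho$-separated points of $S\cap B(z,\Lambda r_1)$. By Lemma 4, their distances to the plane $x_1+\mathcal L(x_1,r)$ are at most

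$$
r^{-a/2}\big(4r^{1+4a-2\sigma}+r^{1+10a}\big)\le r_2/4 .
$$

Their projections on this plane are therefore $\rho/2$-separated. By comparison of volumes, for each integer $m\ge1$, at most $(5mr^{-a})^k$ of the points are within $mr_1\sqrt{k+1}$ of $z$. Hence

$$
\sum_iq(x_i,z)\le\sum_{m\ge1}(5mr^{-a})^ke^{-(m-1)^2(k+1)/2}\le C^{k+1}r^{-ak}=:M .
$$

Take $t=2^{k+1}u^2M$. Outside a subset of $S$ of measure at most $2^{-k-1}u^{-2}$, we have $\int q(x,z)\,\mu(dz)\le t\,\phi_x(\rho)$.

On $E$ we have $P(x,r_1)\ge\exp(-\Lambda^{1+2a})$. So, for small $r$,

$$
\int q(x,z)\,\mu(dz)\ge P(x,r_1)-e^{-\Lambda^2/2}\ge P(x,r_1)/2 .
$$

Also $P(x,r_2)\ge K(1)e^{-(k+1)/2}\phi_x(\rho)$. These three inequalities give (7). The exceptional measures sum over $k$ to at most $u^{-2}$. ∎

**Proof of Lemma 6.** The passage from polynomial flatness to $C^{1,\alpha}$ regularity is classical in spirit; compare David et al. [7]. We give the argument because $F$ may have holes.

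If $k=0$, the flatness hypothesis makes $F$ discrete, hence countable, and almost every point of $F$ is an atom. So let $k\ge1$. After decreasing $\alpha$ and $\rho_0$, we may assume that $F\cap B(x,\rho)$ lies within $\rho^{1+\alpha}/4$ of $x+\mathcal L_{x,\rho}$, where $\dim\mathcal L_{x,\rho}=k$. By separability, we may also assume that $F$ has diameter at most $\rho_0<1$.

*Step 1: a lower bound on mass.* Let $\rho^{1+\alpha}\le\rho'\le\rho$. By projection, a $\rho'$-separated subset of $F\cap B(x,\rho)$ has at most $(5\rho/\rho')^k$ points. Iterating, for small $\rho$ the set $F$ is covered by at most $\rho^{-k}(\log(1/\rho))^C$ balls of radius $\rho$. Therefore

$$
\mu\{x\in F:\mu(F\cap B(x,2\rho))\le\rho^{k+\alpha/4}\}\le\rho^{\alpha/4}(\log(1/\rho))^C .
$$

Apply the Borel–Cantelli lemma along dyadic radii. Almost all of $F$ is then a countable union of sets $F'$ on which, for all $\rho$ below a fixed threshold,

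$$
\mu(F\cap B(x,\rho))\ge\rho^{k+\alpha/2}. \tag{14}
$$

*Step 2: the planes are almost unique.* Let $x\in F'$. Suppose that $(F\cap B(x,\rho))-x$ lies within $C\rho^{1+\alpha}$ of each of two $k$-dimensional subspaces, with orthogonal projections $\Pi$ and $\Pi'$. Let $\vartheta=\|\Pi-\Pi'\|>0$.

Since the dimensions are equal, there is a unit vector $e$ with $\Pi'e=0$ and $\|\Pi e\|=\vartheta$. For $z\in(F\cap B(x,\rho))-x$,

$$
|\langle\Pi z,\Pi e\rangle|\le|\langle z,e\rangle|+\|z-\Pi z\|\le2C\rho^{1+\alpha}.
$$

So $\Pi z$ lies in a slab of width $4C\rho^{1+\alpha}/\vartheta$. Thus $F\cap B(x,\rho)$ is covered by $C'\vartheta^{-1}\rho^{-\alpha(k-1)}$ balls of radius $C'\rho^{1+\alpha}$ centred in $F$. Its measure is at most $C''\rho^{k+\alpha}/\vartheta$. By (14), $\vartheta\le C''\rho^{\alpha/2}$.

*Step 3: the graph.* Apply Step 2 to $\mathcal L_{x,\rho}$ and $\mathcal L_{x,2\rho}$. Along dyadic radii, the projections on $\mathcal L_{x,\rho}$ converge at rate $\rho^{\alpha/2}$ to a projection $\Pi_x$ of rank $k$.

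For nearby $x,x'\in F'$, apply Step 2 again to $\mathcal L_{x,\rho}$ and $\mathcal L_{x',2\rho}$, where $\rho$ is dyadic and $\rho/2<\|x-x'\|\le\rho$. We obtain

$$
\|\Pi_x-\Pi_{x'}\|\le C\|x-x'\|^{\alpha/2},\qquad\|(I-\Pi_x)(x'-x)\|\le C\|x-x'\|^{1+\alpha/2}.
$$

Consider a piece of $F'$ of small diameter, containing a point $x_0$. On this piece $\Pi_{x_0}$ is bi-Lipschitz, so the piece is a graph over a subset of the range of $\Pi_{x_0}$. The ranges of the $\Pi_x$ are graphs of linear maps over the same subspace. The two inequalities above are then Whitney's compatibility conditions of order $1+\alpha/2$.

Whitney's extension theorem [19, Chapter VI, Theorem 4] places the piece in a $C^{1,\alpha/2}$ graph $\mathcal M$. The extension is built from a scalar partition of unity on $\mathbb R^k$, so it applies unchanged to Hilbert-valued maps.

*Step 4: the density.* The bound $\phi_x(\rho)\le C\rho^k$ implies $\mu|_F\le C\mathcal H^k$, where $\mathcal H^k$ is Hausdorff measure. So on the closed set $F\cap\mathcal M$, the measure $\mu$ has a bounded density with respect to the volume of $\mathcal M$. By Lebesgue's differentiation theorem on $\mathcal M$, the ratio $\mu(F\cap\mathcal M\cap B(x,h))/h^k$ has a positive finite limit at $\mu$-almost every point of $F\cap\mathcal M$.

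Finally, a finite Borel measure on a metric space that vanishes on a Borel set has $k$-dimensional density zero at $\mathcal H^k$-almost every point of that set [9, 2.10.19]. Apply this to the restriction of $\mu$ to the complement of $F\cap\mathcal M$. It follows that $\phi_x(h)/h^k$ has the same limit. ∎
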